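\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Law of the Brownian Exit Time\\ Does Not Determine a Planar Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The law of the Brownian exit position determines a simply connected planar
domain. We show that the law of the exit time does not. The first part of the
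paper constructs explicit pairs of simple nonagons, of different perimeters,
whose exit times from the origin have the same law. This law also fails to
detect whether a domain is bounded or simply connected, and in a certain
polygonal annulus it does not locate the starting point up to symmetry. The
second part shows that adaptedness restores uniqueness. Two Brownian motions of
a common filtration, started at the origin, can leave two Dirichlet regular
planar domains simultaneously with probability one only if the domains differ by
an orthogonal map. For $p\ge1$ and simply connected domains whose exit times
have a finite moment of order $p/2$, the adapted transport cost of the exit
times alone characterizes $p$-Brownian convergence up to such maps.
\end{abstract}
\tableofcontents

\section{Preliminaries}

Let $(Z_t)_{t\ge0}$ be a standard planar Brownian motion started at $0$, and let
$\tau_U$ be its exit time from a domain $U\ni0$. In \cite{boudabra}, Boudabra
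treats the pair $(Z_{\tau_U},\tau_U)$ as a signature of $U$ and compares two
domains by transporting one signature onto the other. For $p\ge1$, let
$\mathcal S_p$ be the class of proper simply connected domains $U\ni0$ with
$\E(\tau_U^{p/2})<\infty$. His distance is given by
\[
\Lambda_p(U,V)^p=\inf\E\left(|\xi-\xi'|^p+|\theta-\theta'|^{p/2}\right),
\]
the infimum being over all couplings of $(\xi,\theta)\sim(Z_{\tau_U},\tau_U)$
and $(\xi',\theta')\sim(Z_{\tau_V},\tau_V)$. By \cite[Theorem 9]{boudabra},
$\Lambda_p$ is a metric on $\mathcal S_p$, and it metrizes the $p$-Brownian
convergence of \cite{bbh}. The proof that $\Lambda_p$ separates domains uses
only the exit position. We ask how much of the domain is contained in the other
component.

\begin{defn}
Two domains $U$ and $V$ containing the origin are \textbf{isochronous} if
$\tau_U$ and $\tau_V$ have the same law.
\end{defn}

The domains $U$ and $gU$ are isochronous for every $g$ in the orthogonal group
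$O(2)$. The question is whether there are other examples. A good deal of
geometry can be recovered from the law of $\tau_U$. For a simply connected
domain, its behavior at small times gives the distance from the origin to the
boundary \cite{bbm}, and its moments give the Hardy number \cite{burkholder}.
For a bounded domain, its tail gives the principal Dirichlet eigenvalue. Kratz
and Langford \cite{kl} recently proved that in several explicit domains,
including rectangles, the moments of the exit time locate the starting point up
to symmetry. Our main result is that the shape is nevertheless not determined,
even among bounded simply connected polygons.

\begin{thm}\label{thm:main}
Let $\frac\pi6<\alpha<\frac\pi3$, and put $w=e^{i\alpha}$, $X=\cos\alpha$,
$Y=i\sin\alpha$. The points
\begin{equation}\label{eq:vertices}
X,\quad X-2X\bar w^4,\quad X-\bar w^3,\quad Y,\quad Y-Yw^4,\quad Y+w^3,\quad
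-X,\quad -Y,\quad X-Xw^2
\end{equation}
are the consecutive vertices of a simple nonagon $N_\alpha\ni0$ of perimeter
$6\cos\alpha+4\sin\alpha+2$. The domains $N_\alpha$ and $N_{\pi/2-\alpha}$ are
isochronous. If $\alpha\ne\frac\pi4$, they are not congruent.
\end{thm}

The picture shows the pair for $\cos\alpha=\frac45$, enlarged by a factor $5$.
The dot is the origin.

\begin{center}
\begin{tikzpicture}[scale=0.42]
\begin{scope}
\draw[thick,fill=gray!12] (4,0)--(10.746,4.301)--(5.76,4.68)--(0,3)--(1.613,5.530)
 --(-1.76,7.68)--(-4,0)--(0,-3)--(2.88,-3.84)--cycle;
\draw[gray] (-4,0)--(4,0)--(0,3)--(-4,0) (0,3)--(0,-3)--(4,0)--(2.88,3.84)
 (4,0)--(5.76,4.68)--(7.373,2.150) (-2.88,3.84)--(0,3)--(-1.76,7.68);
\fill (0,0) circle (5pt);
\node at (2.5,-5.4) {perimeter $46$};
\end{scope}
\begin{scope}[xshift=18cm]
\draw[thick,fill=gray!12] (3,0)--(8.059,-3.226)--(7.68,1.76)--(0,4)--(-2.150,7.373)
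 --(-4.68,5.76)--(-3,0)--(0,-4)--(3.84,-2.88)--cycle;
\draw[gray] (-3,0)--(3,0)--(0,4)--(-3,0) (0,4)--(0,-4)--(3,0)--(3.84,2.88)
 (3,0)--(7.68,1.76)--(5.530,-1.613) (-3.84,2.88)--(0,4)--(-4.68,5.76);
\fill (0,0) circle (5pt);
\node at (1.5,-5.4) {perimeter $44$};
\end{scope}
\end{tikzpicture}
\end{center}

Theorem \ref{thm:main} is a counterpart, for exit times, of the theorem of
Gordon, Webb and Wolpert \cite{gww} that one cannot hear the shape of a drum.
Our tool is the transplantation method of Buser \cite{buser} and B\'erard
\cite{berard}, written with signed permutation matrices as in \cite{herbrich}.
The closest earlier constructions that we know are those of Buser, Conway, Doyle
and Semmler \cite{bcds}. They obtain isospectral polygons from the duality of
finite projective spaces, including that of $\mathbb F_2^4$, and one of their
pairs has equal diagonal heat kernels at a marked point.

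The exit time calls for a transplantation which preserves both the starting
point and the constant function. On the other hand, the transplantation need not
be invertible, and it may involve auxiliary components which the particle never
visits. For this reason our examples are not isospectral. Indeed, the Dirichlet
spectrum of a polygon determines its perimeter, and so does its heat content
$t\mapsto\int_U\Prob_z(\tau_U>t)\,dz$; see \cite[Section 2]{bdk}. Both
invariants therefore distinguish the two nonagons when $\alpha\neq\frac\pi4$.

Section \ref{sec:folding} gives a criterion for isochrony, and Section
\ref{sec:nonagons} proves Theorem \ref{thm:main}. Section \ref{sec:features}
deals with boundedness, connectivity and location. Section \ref{sec:adapted}
contains the positive results.

Domains are proper, open and connected subsets of $\mathbb C$, except in
Corollary \ref{cor:prisms}. We write $\Prob_z$ and $\E_z$ when the motion starts
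at $z$, and $\tau_U^B$ when the path $B$ has to be named. A domain is
\emph{regular} if all its finite boundary points are regular for the Dirichlet
problem. Simply connected domains and polygonal domains are regular. Two
technical lemmas, marked $\dagger$, are proved in Section \ref{sec:proofs}.

\section{Folding of Brownian exit laws}\label{sec:folding}

Let $F$ be a compact convex polygon and let $\Sigma$ be the set of its sides.
For $s\in\Sigma$, let $r_s$ be the reflection in the line containing $s$.

\begin{defn}
An \textbf{assembly} of $F$ consists of a locally finite family of tiles
$\gamma_j(F)$, $j\in I$, where the $\gamma_j$ are isometries of the plane,
and of an involution $j\mapsto s(j)$ of $I$ for each $s\in\Sigma$. We require
the following.
\begin{enumerate}
\item If $s(j)\ne j$, then $\gamma_{s(j)}=\gamma_j\circ r_s$. We then call the
side $s$ of the tile $j$ \emph{open}. Otherwise it is \emph{closed}.
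\item Apart from these common open sides, two tiles meet only at common
vertices.
\end{enumerate}
\end{defn}

We denote an assembly by the interior $\Omega$ of the union of its tiles. This
set may be disconnected. Its boundary consists of closed sides and vertices. The
\emph{folding map} $\varpi(\gamma_j(z))=z$ is well defined away from the
vertices, which Brownian motion does not visit at positive times.

Up to a null set, a function $f$ on $\Omega$ is the same thing as the vector
$(f\circ\gamma_j)_{j\in I}$ of functions on the interior of $F$. We identify the
two. For each side $s$, define a matrix $A_s$ by
\[
(A_sv)_j=\begin{cases}v_{s(j)}&\text{if }s(j)\ne j,\\-v_j&\text{if }s(j)=j.\end{cases}
\]
Let $P_tf(z)=\E_z(f(Z_t);\,t<\tau_\Omega)$. If $f$ is bounded and Borel, this is
a continuous function of $(t,z)\in(0,\infty)\times\Omega$.

Now let $\Omega'$ be a second assembly of $F$, whose data carry primes. We
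assume that $I$ is finite, while $I'$ may be infinite. A \emph{transplantation}
is a real matrix $T=(T_{kj})_{k\in I',\,j\in I}$ with bounded entries such that
\begin{equation}\label{eq:intertwine}
TA_s=A'_sT\qquad\text{for all }s\in\Sigma.
\end{equation}
The usual transplantation principle takes the following form.

\begin{lem}$\dagger$\label{lem:transplant}
If $T$ is a transplantation, then $TP_tf=P'_tTf$ for every $t>0$ and every
bounded Borel function $f$ on $\Omega$.
\end{lem}

Suppose that the origin belongs to $\Omega$ and to $\Omega'$. Let $O\subset I$
and $O'\subset I'$ be the sets of tiles containing it. Suppose also that it
comes from a single point $o\in F$, that is, $\gamma_j(o)=\gamma'_k(o)=0$ for all
$j\in O$ and $k\in O'$.

\begin{prop}\label{prop:criterion}
Assume that there is a transplantation $T$ such that
\begin{equation}\label{eq:sums}
\sum_{j\in I}T_{kj}=1\quad(k\in I'),\qquad
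\sum_{k\in O'}T_{kj}=\mathbf 1_O(j)\quad(j\in I).
\end{equation}
Then the killed processes $(\varpi(Z_t))_{0<t<\tau_\Omega}$ and
$(\varpi'(Z_t))_{0<t<\tau_{\Omega'}}$ have the same law. In particular, the
components of $\Omega$ and $\Omega'$ containing the origin are isochronous.
\end{prop}

\begin{proof}
Fix $0<t_1<\dots<t_n$ and bounded Borel functions $\varphi_1,\dots,\varphi_n$ on
$F$. By the Markov property, the function
\[
h(z)=\E_z\Bigl(\prod_{l=1}^n\varphi_l(\varpi(Z_{t_l}));\ t_n<\tau_\Omega\Bigr)
\]
is obtained from the constant $1$ by alternately multiplying by a function
$\varphi_l\circ\varpi$ and applying the semigroup. Define $h'$ in the same way
on $\Omega'$.

Multiplication by $\varphi_l\circ\varpi$ multiplies every coordinate by
$\varphi_l$, so it commutes with $T$. The first condition in \eqref{eq:sums}
says that $T1=1$. Hence Lemma \ref{lem:transplant} gives $h'=Th$. By the second
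condition,
\[
\sum_{k\in O'}h'(\gamma'_k(z))=\sum_{j\in O}h(\gamma_j(z))
\]
in the interior of $F$. Letting $z\to o$ gives $|O'|\,h'(0)=|O|\,h(0)$. Summing
$T_{kj}$ over $O'\times I$ in both orders shows that $|O'|=|O|$. Thus
$h'(0)=h(0)$. These numbers determine the laws of the killed processes. The case
$n=1$, $\varphi_1=1$ is the equality of the exit time laws.
\end{proof}

\section{A pair of isochronous nonagons}\label{sec:nonagons}

We build the transplantation from the Fourier transform on a group of order
$16$. Each nonagon uses twelve tiles, and the other four are placed far away.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $F$ be the right triangle with vertices $0$, $X$, $Y$. Its sides are
$a=[0,X]$, $b=[0,Y]$ and $c=[X,Y]$.

\medskip\noindent\emph{Step 1: the gluing rules.}
Let $I=\mathbb F_2^2\times\mathbb F_2^2$, with elements
$(x,y)=x_1x_2|y_1y_2$. Let
$M=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, and consider the
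linear involutions of $I$ given by
\[
a:\ x_1\mapsto x_1+y_1,\qquad b:\ x_2\mapsto x_2+y_2,\qquad c:\ y\mapsto y+Mx,
\]
the coordinates not displayed being unchanged. Thus $a$ moves $(x,y)$ exactly
when $y_1=1$, $b$ exactly when $y_2=1$, and $c$ exactly when $x\ne00$. The orbit
of $11|11$ has twelve elements. We list them with a word which reaches them, the
letters being applied from left to right:
\[
\begin{array}{cccccc}
\varnothing&a&b&ab&ac&bc\\
11|11&01|11&10|11&00|11&01|00&10|01\\[6pt]
bcb&bcbc&c&ca&cac&cacb\\
11|01&11|00&11|10&01|10&01|01&00|01
\end{array}
\]
To the word $s_1\cdots s_n$ we attach the tile $r_{s_1}\cdots r_{s_n}(F)$. The
only cycle in this orbit is formed by the four elements of
\[
O=\{(x,y):y=11\}.
\]
Since $r_ar_b=r_br_a$, their tiles close up into a rhombus centered at the
origin. The first condition in the definition of an assembly is therefore
satisfied.

The other orbits are the chain
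$10|00\overset{c}{\longleftrightarrow}10|10\overset{a}{\longleftrightarrow}00|10$
and the point $00|00$. We realize them as a fan of three tiles and a single tile,
disjoint from each other and from the first twelve.

\medskip\noindent\emph{Step 2: the twelve tiles do not overlap.}
The tiles $ac,a,\varnothing,c,ca,cac$ lie in six consecutive sectors of angle
$\alpha$ at $X$. The tiles $ab$, $b$, $cacb$ lie in the sectors of $a$,
$\varnothing$, $cac$ respectively. Likewise, $c,\varnothing,b,bc,bcb,bcbc$ lie in
six consecutive sectors of angle $\frac\pi2-\alpha$ at $Y$, and $ca$ lies in the
sector of $c$. Both total angles are less than $2\pi$. Within each of these two
groups, tiles therefore meet only along open sides or at common vertices.

It remains to compare $bc,bcb,bcbc$ with $a,ab,ac,cac,cacb$. The first three lie
in the convex hull of
\[
-X,\qquad Y,\qquad Y+w^3,\qquad Y-Yw^4.
\]
The real parts of these points are $-\cos\alpha$, $0$, $\cos3\alpha$ and
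$\sin\alpha\sin4\alpha$, all less than $\cos\alpha$. Except for $-X$, the points
lie in the open upper half-plane. The tiles $a,ab,ac$ lie in the closed lower
half-plane. The tiles $cac,cacb$ form the triangle with vertices $X$,
$X-\bar w^3$, $X-2X\bar w^4$, which lies in $\{\Re z\ge\cos\alpha\}$ because
$\cos3\alpha$ and $\cos4\alpha$ are negative. So the only remaining contact is
the common vertex $-X$ of $bc$ and $ab$.

We have obtained an assembly $\Omega$. Its component containing the origin is a
rhombus with three chains of triangles attached, hence a simple polygon.
Following the closed sides gives the vertices \eqref{eq:vertices}. The table
shows that there are six closed sides of type $a$, four of type $b$ and two of
type $c$. This gives the perimeter, which differs from that of
$N_{\pi/2-\alpha}$ unless $\alpha=\frac\pi4$.

\medskip\noindent\emph{Step 3: the second assembly.}
On $I'=I$, take $a'=a$, $b'=b$ and $c':y\mapsto y+M^{\mathsf T}x$. Exchanging the
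indices $1$ and $2$ turns $(a,b,c)$ into $(b',a',c')$ and preserves $O$. The new
rules are thus the old ones with the two legs of $F$ exchanged. By Steps 1 and
2, applied to $\frac\pi2-\alpha$, they define an assembly $\Omega'$ of $F$ with
$O'=O$. Its component containing the origin is the mirror image of
$N_{\pi/2-\alpha}$ in the line $\Re z=\Im z$.

\medskip\noindent\emph{Step 4: the transplantation.}
For $j=(x,y)$ and $k=(\xi,\eta)$ in $I$, put
\[
Q(j)=x\cdot y,\qquad
\langle k,j\rangle=\xi\cdot y+\eta\cdot x=Q(k+j)+Q(k)+Q(j),
\]
with values in $\mathbb F_2$. Define
\[
T_{kj}=\tfrac14(-1)^{Q(k+j)}.
\]
Then $T=DHD$, where $H_{kj}=\frac14(-1)^{\langle k,j\rangle}$ and $D$ is the
diagonal matrix with entries $(-1)^{Q(j)}$.

The involution $a$ changes $Q$ by $y_1$, and $b$ changes it by $y_2$. Both $c$ and
$c'$ change it by $x_1^2+x_1x_2+x_2^2$, which equals $1$ exactly when $x\neq00$.
Hence each of these involutions changes $Q$ at every point that it moves. Writing
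$(\Pi_sv)_j=v_{s(j)}$, we get
\[
A_s=-D\Pi_sD,\qquad A'_s=-D\Pi_{s'}D\qquad(s=a,b,c).
\]
Next, $\langle k,s(j)\rangle=\langle s'(k),j\rangle$. Indeed, for $s=a,b,c$, both
sides differ from $\langle k,j\rangle$ by $\eta_1y_1$, $\eta_2y_2$ and
$\xi\cdot Mx$ respectively. Hence $H\Pi_s=\Pi_{s'}H$, and
\[
TA_s=-DH\Pi_sD=-D\Pi_{s'}HD=A'_sT.
\]
The form $Q$ has ten zeros in $I$, so every row of $T$ sums to
$\frac14(10-6)=1$. Finally,
\[
\sum_{k\in O}T_{kj}=\frac14\sum_{\xi\in\mathbb F_2^2}(-1)^{(\xi+x)\cdot(11+y)}
=\mathbf 1_O(j).
\]
Thus \eqref{eq:intertwine} and \eqref{eq:sums} hold, and Proposition
\ref{prop:criterion} completes the proof.
\end{proof}

\section{Some geometric features hidden from the exit time}\label{sec:features}

The two nonagons have the same area and the same topology. A second construction
shows that isochronous domains can differ much more.

The \emph{star} of $F$ consists of $F$ and its mirror images $r_s(F)$,
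$s\in\Sigma$, each glued to $F$ along $s$. We call an assembly \emph{balanced} if,
whenever two tiles are glued along $s$, every side $r\ne s$ is open in exactly
one of them. For triangles, the next result is modeled on Whitney's observation
that a three-pointed star and a three-cycle have the same line graph
\cite{whitney}. Line graphs have been related to transplantation in
\cite{herbrich2}.

\begin{prop}\label{prop:balanced}
Assume that the star $\Omega$ of $F$ is an assembly, and let $\Omega'$ be a
connected balanced assembly of $F$. Let $o$ be a point of a side $s_0$ of $F$
which is not a vertex. In each assembly, place the origin at a copy of $o$ lying
on an open side. Then the hypotheses of Proposition \ref{prop:criterion} hold, so
$\Omega$ and $\Omega'$ are isochronous.
\end{prop}

\begin{proof}
Let $m=|\Sigma|$. Index the star by $\{0\}\cup\Sigma$, with coordinate row vectors
$e_0$ and $e_r$. Right multiplication by $A_s$ exchanges $e_0$ and $e_s$, and
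changes the sign of the other $e_r$. It therefore changes the sign of
$d=e_0-\sum_{r\in\Sigma}e_r$.

Let $S_k$ be the set of open sides of the tile $k$ of $\Omega'$. We take as the
$k$-th row of $T$ the vector
\[
t_k=\sum_{r\in S_k}e_r+\frac{|S_k|-1}{m-1}\,d .
\]
Its entries sum to $1$. If $s\notin S_k$, then $t_kA_s=-t_k$. If $s\in S_k$, then
$t_k+t_kA_s=e_0+e_s$. In the latter case, balance means that
$S_{s(k)}=(\Sigma\setminus S_k)\cup\{s\}$, and so
\begin{equation}\label{eq:pair}
t_k+t_{s(k)}=\sum_{r\in\Sigma}e_r+e_s+d=e_0+e_s .
\end{equation}
Hence $t_kA_s=t_{s(k)}$, which proves \eqref{eq:intertwine}. The second
condition in \eqref{eq:sums} is \eqref{eq:pair} with $s=s_0$.
\end{proof}

\begin{thm}\label{thm:unbounded}
The law of the exit time determines neither the boundedness nor the simple
connectivity of a planar domain. More precisely:
\begin{enumerate}
\item For $\varepsilon,L>0$, the strip $\{-\varepsilon<\Re z<L\}$ is isochronous
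with the equilateral triangle containing the origin whose sides are at distances
$\varepsilon$, $L$ and $\varepsilon+L$ from it.
\item The cross made of five unit squares, with the origin at the midpoint of a
side of the central square, is isochronous with a doubly periodic, infinitely
connected domain.
\end{enumerate}
\end{thm}

\begin{proof}
1. Let $F$ be equilateral of height $\varepsilon+L$. Its star is an equilateral
triangle of twice that height. One row of the triangular tiling is a strip of
width $\varepsilon+L$. Two consecutive tiles of the row have their closed sides at
opposite ends of their common side, so the row is balanced. Apply Proposition
\ref{prop:balanced} to the point $o\in s_0$ whose distances to the other two sides
of $F$ are $\varepsilon$ and $L$.

2. The star of the unit square is the cross. Index the cells of the square tiling
by $\mathbb Z^2$, and remove from the plane the closed cells congruent modulo
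$4\mathbb Z^2$ to
\[
(0,0),\quad(\pm1,0),\quad(0,\pm1),\quad(2,2).
\]
What is left is a connected assembly with infinitely many holes. Up to symmetry,
it has two kinds of adjacent pairs. In the pair $(2,0),(2,1)$, the first cell has
its lateral sides closed and its far side open, and the reverse holds for the
second. In the pair $(1,1),(2,1)$, the first cell has its top open and its bottom
and far side closed, and again the reverse holds for the second. The assembly is
therefore balanced. We translate it so that the origin is the midpoint of an open
side.
\end{proof}

The first statement can also be derived from the formula of Doumerc and Moriarty
\cite[Proposition 1]{dm} for the equilateral triangle. The left and middle
pictures show the domains of the second statement. The right one belongs to
Theorem \ref{thm:ring}.

\begin{center}
\begin{tikzpicture}[scale=0.5]
\def\cross{(0.5,0.5)--(0.5,1.5)--(-0.5,1.5)--(-0.5,0.5)--(-1.5,0.5)--(-1.5,-0.5)
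 --(-0.5,-0.5)--(-0.5,-1.5)--(0.5,-1.5)--(0.5,-0.5)--(1.5,-0.5)--(1.5,0.5)--cycle}
\begin{scope}[shift={(-6,2)}]
\draw[thick,fill=gray!20] \cross;
\fill (0,0.5) circle (4pt);
\end{scope}
\begin{scope}
\clip (-2,-2) rectangle (6,6);
\fill[gray!20] (-2,-2) rectangle (6,6);
\foreach \x in {-4,0,4} {\foreach \y in {-4,0,4} {
\begin{scope}[shift={(\x,\y)}]
\draw[thick,fill=white] \cross;
\draw[thick,fill=white] (1.5,1.5) rectangle (2.5,2.5);
\end{scope}}}
\fill (2,0.5) circle (4pt);
\end{scope}
\begin{scope}[shift={(12.5,2)}]
\foreach \k in {0,45,...,315} {
\begin{scope}[rotate=\k]
\draw[gray,fill=gray!20] (0:0.780)--(22.5:2.222)--(0:3.326)--(-22.5:2.222)--cycle;
\draw[gray,fill=gray!20] (22.5:2.222)--(0:3.326)--(22.5:3.923)--(45:3.326)--cycle;
\draw[thick] (-22.5:2.222)--(0:0.780)--(22.5:2.222)
 (0:3.326)--(22.5:3.923)--(45:3.326);
\end{scope}}
\fill (0:2.053) circle (4pt);
\fill (22.5:3.073) circle (4pt);
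\end{scope}
\end{tikzpicture}
\end{center}

\begin{cor}\label{cor:prisms}
In every dimension $n\ge3$ there are two bounded convex polytopes of different
volumes whose Brownian exit times from the origin have the same law.
\end{cor}

\begin{proof}
Let $E_h$ be the triangle of Theorem \ref{thm:unbounded} with $\varepsilon=L=h$.
The exit time from a product is the minimum of the independent exit times from its
factors. Hence $E_1\times(-2,2)$ and $E_2\times(-1,1)$ both have the exit time law
of the rectangle $(-1,1)\times(-2,2)$. The second prism has twice the volume of
the first. For $n>3$, multiply both by $(-1,1)^{n-3}$.
\end{proof}

We turn to the location problem of \cite{kl}, where the domain is known and the
starting point is not.

\begin{thm}\label{thm:ring}
There are a bounded doubly connected polygonal domain $W$ and points
$z_1,z_2\in W$ such that $\tau_W$ has the same law under $\Prob_{z_1}$ and
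$\Prob_{z_2}$, although no isometry of $W$ sends $z_1$ to $z_2$.
\end{thm}

\begin{proof}
Put $\sigma_k=\sin\frac{k\pi}{16}$ and $\omega=e^{i\pi/8}$. Let $\mathcal D$ be
the dihedral group generated by the reflections in $\mathbb R$ and
$\omega\mathbb R$. Let $W$ be the interior of the union of the images under
$\mathcal D$ of the quadrilateral with vertices
$\sigma_1,\sigma_5,\sigma_7\omega,\sigma_3\omega$. This is an annulus. Call the
images of the diagonal $[\sigma_5,\sigma_3\omega]$ \emph{doors}. They cut $W$ into
copies of the two quadrilaterals
\[
R_1=(\sigma_1,\ \sigma_3\bar\omega,\ \sigma_5,\ \sigma_3\omega),\qquad
R_2=(\sigma_3\omega,\ \sigma_5,\ \sigma_7\omega,\ \sigma_5\omega^2).
\]
The identities
\[
\sigma_1+\sigma_5=2\sigma_3\cos\tfrac\pi8,\quad
\sigma_5-\sigma_1=2\sigma_2\sigma_5,\quad
\sigma_3+\sigma_7=2\sigma_5\cos\tfrac\pi8,\quad
\sigma_7-\sigma_3=2\sigma_2\sigma_3
\]
show that $R_1$ and $R_2$ are congruent rhombi, with half-diagonals
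$\sigma_2\sigma_5$ and $\sigma_2\sigma_3$. The point $\sigma_5$ is an acute vertex
of both. Their centers are $z_1=\sigma_3\cos\frac\pi8$ and
$z_2=\omega\sigma_5\cos\frac\pi8$. An isometry of $W$ fixes the centroid $0$, and
$|z_1|\ne|z_2|$, so none sends $z_1$ to $z_2$.

Fix $\lambda>0$ and let $u(z)=\E_z(e^{-\lambda\tau_W})$. This function is
continuous on $\overline W$, equals $1$ on $\partial W$, and solves
$\frac12\Delta u=\lambda u$. It is invariant under $\mathcal D$. Along every door,
it is therefore the same function $\varphi$ of the distance from the acute
endpoint.

Each rhombus has two doors and two sides on $\partial W$. Let $u_l$ be the average
of $u|_{R_l}$ over the four symmetries of $R_l$. These symmetries permute the sides
simply transitively and preserve the set of acute vertices. So $u_l$ equals
$\frac12(1+\varphi)$ on every side of $R_l$. By the maximum principle, $u_1$ and
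$u_2$ correspond under a congruence of the rhombi. Hence
\[
u(z_1)=u_1(z_1)=u_2(z_2)=u(z_2).
\]
Since $\lambda$ is arbitrary, the two laws agree.
\end{proof}

\section{Lifting with adapted Brownian motions}\label{sec:adapted}

It is shown in \cite[Section 5]{boudabra}, by disintegration of the Wiener measure,
that a coupling of exit pairs can be lifted to a coupling of Brownian paths. For
our nonagons, the same disintegration applied to the folded paths gives two
Brownian motions $B$ and $Z$ such that, almost surely,
\begin{equation}\label{eq:lift}
\tau^B_\Omega=\tau^Z_{\Omega'},\qquad
\varpi(B_t)=\varpi'(Z_t)\quad\text{for }0<t<\tau^B_\Omega .
\end{equation}
Boudabra points out that such a lifting need not be adapted to a common
filtration. We show that this distinction is decisive.

\begin{defn}
Two Brownian motions $B$ and $Z$ started at $0$ are \textbf{co-adapted} if both are
Brownian motions with respect to one filtration $(\mathcal F_t)$. For
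$U,V\in\mathcal S_p$, the \textbf{adapted temporal cost} is
\[
\Theta_p(U,V)=\inf\left(\E\,|\tau^B_U-\tau^Z_V|^{p/2}\right)^{1/p},
\]
the infimum being over co-adapted pairs.
\end{defn}

This is a cost of adapted Wasserstein type \cite{bbbe}, and it has no spatial
term. For a different rigidity phenomenon under adaptedness, concerning maximal
couplings, see \cite{bk}.

\begin{thm}\label{thm:rigid}
Let $U$ and $V$ be regular planar domains containing the origin. Suppose that there
are co-adapted pairs $(B^n,Z^n)$ such that $\tau_U^{B^n}-\tau_V^{Z^n}\to0$ in
probability. Then $V=gU$ for some $g\in O(2)$.
\end{thm}

\begin{proof}
\emph{Step 1: reduction to simultaneous exit.}
The laws of $(B^n,Z^n)$ have fixed marginals, so a subsequence converges weakly to
the law of a pair $(B,Z)$. For each $t$, the independence of $B_{t+\cdot}-B_t$ from
$(B,Z)|_{[0,t]}$ survives the limit, and the same holds for $Z$. Hence $(B,Z)$ is
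co-adapted. By Lusin's theorem, an exit time agrees with a continuous function of
the path outside a set of arbitrarily small Wiener measure. As the marginals are
fixed,
\[
\E\bigl(|\tau_U^B-\tau_V^Z|\wedge1\bigr)
=\lim_n\E\bigl(|\tau_U^{B^n}-\tau_V^{Z^n}|\wedge1\bigr)=0 .
\]
Write $\tau$ for the common exit time.

\medskip\noindent\emph{Step 2: matched functions.}
Call real analytic functions $f$ on $U$ and $h$ on $V$ \emph{matched} if, almost
surely, $f(B_t)=h(Z_t)$ for all $t<\tau$. Sums and products of matched pairs are
matched. Since $B$ and $Z$ are martingales in the same filtration, we may compare
the finite variation parts in It\^o's formula. This shows that $\Delta f$ and
$\Delta h$ are matched. From
\[
2\nabla f_1\cdot\nabla f_2=\Delta(f_1f_2)-f_1\Delta f_2-f_2\Delta f_1
\]
we see that scalar products of gradients of matched pairs are matched too.

Let $u(z)=\E_z(e^{-\tau_U})$ and $v(z)=\E_z(e^{-\tau_V})$. These functions solve
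$\Delta u=2u$ and $\Delta v=2v$, so they are real analytic and nonconstant. They
take values in $(0,1)$ and tend to $1$ at every finite boundary point. They are
matched, because on $\{t<\tau\}$ the Markov property gives
\[
e^{-t}u(B_t)=\E(e^{-\tau}\mid\mathcal F_t)=e^{-t}v(Z_t).
\]
Put $\Phi=(u,|\nabla u|^2)$ and $\Psi=(v,|\nabla v|^2)$. The components of $\Phi$
and $\Psi$ are matched. So are the entries of $D\Phi\,D\Phi^{\mathsf T}$ and
$D\Psi\,D\Psi^{\mathsf T}$, and hence $(\det D\Phi)^2$ and $(\det D\Psi)^2$.

Let $R\subset U\times V$ be the support of the measure
\[
\nu=\int_0^\infty e^{-t}\,\Prob\bigl((B_t,Z_t)\in\cdot\,,\ t<\tau\bigr)\,dt .
\]
We have $(0,0)\in R$, and $f(z)=h(z')$ for all $(z,z')\in R$ whenever $f$ and $h$
are matched. Both marginals of $\nu$ are absolutely continuous. Thus every nonempty
relatively open subset of $R$ has projections of positive area. Recall that a real
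analytic function on a domain which vanishes on a set of positive area vanishes
identically.

\medskip\noindent\emph{Step 3: a local isometry.}
We claim that arbitrarily close to $(0,0)$ there is a point $(z,z')\in R$ with the
following property: some isometry $g$ of the plane satisfies $g(z)=z'$ and
$u=v\circ g$ near $z$.

Suppose first that $\det D\Phi\not\equiv0$. Choose $(z,z')\in R$ close to $(0,0)$
with $\det D\Phi(z)\ne0$. Then $\det D\Psi(z')\ne0$ and $\Phi(z)=\Psi(z')$. So
$g=\Psi^{-1}\circ\Phi$ is defined and analytic near $z$, and $u=v\circ g$. Near
$(z,z')$, the set $R$ lies in the graph of $g$. Therefore
\[
D\Phi\,D\Phi^{\mathsf T}=(D\Psi\,D\Psi^{\mathsf T})\circ g
\]
on a set of positive area, and hence on a disc around $z$. Since
$D\Phi=(D\Psi\circ g)\,Dg$, this gives $Dg\,Dg^{\mathsf T}=\mathrm{Id}$. Thus $g$ is
the restriction of an isometry.

Suppose now that $\det D\Phi\equiv0$, so that $\det D\Psi\equiv0$ as well. Here we
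follow the classical argument for isoparametric functions. Choose $(z,z')\in R$
close to $(0,0)$ with $\nabla u(z)\ne0$. Then $\nabla v(z')\ne0$. Near $z$ and $z'$
we can write $|\nabla u|^2=\varphi(u)$ and $|\nabla v|^2=\psi(v)$, with $\varphi$
and $\psi$ analytic and positive near $u(z)=v(z')$. We have $\varphi(u)=\psi(u)$ on
a set of positive area near $z$, so $\varphi=\psi$. Define
\[
\chi(t)=\int_{u(z)}^t\varphi(s)^{-1/2}\,ds,\qquad
\rho=\chi(u),\qquad\tilde\rho=\chi(v).
\]
Then $|\nabla\rho|=|\nabla\tilde\rho|=1$, so these functions are locally the signed
distances to their zero sets. The signed curvature of the level curves of $\rho$ is
\[
\Delta\rho=\chi''(u)\varphi(u)+2u\chi'(u),
\]
and $\Delta\tilde\rho$ is the same function of $v$. The two zero sets are thus arcs
of circles or lines with the same signed curvature. An isometry $g$ sending $z$ to
$z'$ and $\nabla\rho(z)$ to $\nabla\tilde\rho(z')$ satisfies
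$\rho=\tilde\rho\circ g$ near $z$. Hence $u=v\circ g$ there, and the claim is
proved.

\medskip\noindent\emph{Step 4: continuation.}
Let $W$ be the component of $U\cap g^{-1}V$ containing $z$. By analyticity,
$u=v\circ g$ on $W$. If $W$ had a boundary point $x$ in $U$, then
$g(x)\in\partial V$ and $u(x)=1$, which is impossible. So $W=U$. In the same way
$W=g^{-1}V$, and therefore $gU=V$.

Letting $(z,z')\to(0,0)$, we get isometries $g_n$ with $g_nU=V$ and $g_n(0)\to0$. A
subsequence converges to some $g\in O(2)$. The identity
$\dist(x,U^c)=\dist(g_nx,V^c)$ passes to the limit and gives $gU=V$.
\end{proof}

In particular, for $\alpha\ne\frac\pi4$ the lifting \eqref{eq:lift} is not
co-adapted, and $\Theta_p(N_\alpha,N_{\pi/2-\alpha})>0$. We now pass from
uniqueness to convergence. The next lemma is a form of Carath\'eodory compactness.

\begin{lem}$\dagger$\label{lem:compact}
Let $U_n\ni0$ be simply connected domains whose exit times converge in law to a
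variable with values in $(0,\infty)$. Then there are a subsequence and a simply
connected domain $V\ni0$ such that, along one Brownian path, $\tau_{U_n}\to\tau_V$
almost surely.
\end{lem}

\begin{thm}\label{thm:convergence}
Let $p\ge1$ and $U_n,U\in\mathcal S_p$. Then
\[
\Theta_p(U_n,U)\longrightarrow0\qquad\Longleftrightarrow\qquad
\inf_{g\in O(2)}\Lambda_p(U_n,gU)\longrightarrow0 .
\]
\end{thm}

\begin{proof}
Either condition implies that $\tau_{U_n}\to\tau_U$ in law and that the variables
$\tau_{U_n}^{p/2}$ are uniformly integrable. From an arbitrary subsequence, extract
a further one as in Lemma \ref{lem:compact}. Then $\tau_V\sim\tau_U$, so
$V\in\mathcal S_p$. Along one Brownian path we have
$\E|\tau_{U_n}-\tau_V|^{p/2}\to0$. The Burkholder--Davis--Gundy inequality gives
$\E|Z_{\tau_{U_n}}-Z_{\tau_V}|^p\to0$. Since a Brownian motion is co-adapted with
itself,
\[
\Theta_p(U_n,V)\to0\qquad\text{and}\qquad\Lambda_p(U_n,V)\to0 .
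\]
Both quantities in the statement are unchanged when $U$ is replaced by an orthogonal
image. It is therefore enough to show that either condition forces $V=gU$ for some
$g\in O(2)$.

Under the first condition, there are co-adapted pairs with
$\tau^{B^n}_{U_n}-\tau^{Z^n}_U\to0$ in probability. Then also
$\tau^{B^n}_V-\tau^{Z^n}_U\to0$ in probability, and Theorem \ref{thm:rigid} applies.

Under the second, $\Lambda_p(U_n,g_nU)\to0$ for some $g_n\in O(2)$, and we may assume
that $g_n\to g$. We have
$\Lambda_p(g_nU,gU)^p\le\|g_n-g\|^p\,\E|Z_{\tau_U}|^p\to0$. Hence
$\Lambda_p(V,gU)=0$, and $V=gU$ because $\Lambda_p$ is a metric.
\end{proof}

\section{Remaining Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:transplant}]
Fix $\lambda>0$ and put $G_\lambda f=\int_0^\infty e^{-\lambda t}P_tf\,dt$. Let $F^*$
be $F$ without its vertices, and let $\partial_{\mathbf n}$ be the outward normal
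derivative on $\partial F$. We claim that in any assembly, finite or not,
$v=G_\lambda f$ is the only uniformly bounded vector of functions in $C^1(F^*)$ such
that
\begin{equation}\label{eq:system}
\begin{cases}
(\lambda-\frac12\Delta)v=f&\text{as distributions in the interior of }F,\\
A_sv=v,\quad A_s\partial_{\mathbf n}v=-\partial_{\mathbf n}v
&\text{on each side }s\text{, away from the vertices.}
\end{cases}
\end{equation}
On a closed side, the second line says that the function vanishes. On an open side,
it says that the functions on the two adjacent tiles join in a $C^1$ manner.

The function $G_\lambda f$ is bounded and continuous on $\Omega$, and solves
$(\lambda-\frac12\Delta)v=f$ there in the sense of distributions. Its Laplacian is
bounded, so it is $C^1$. Near a point of a closed side other than a vertex, $\Omega$
is a half-disc and $G_\lambda f$ tends to $0$ on its diameter. By Schwarz reflection,
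the odd extension has a bounded Laplacian, so it is $C^1$ as well. Thus
\eqref{eq:system} holds.

The difference of two solutions defines a bounded $C^1$ function $h$ on $\Omega$
minus the vertices. It solves $\frac12\Delta h=\lambda h$ weakly, also across open
sides, and is therefore smooth. It tends to $0$ on the closed sides away from the
vertices. The set of vertices is countable, hence polar. Stopping the bounded
martingale $e^{-\lambda t}h(Z_t)$ at $\tau_\Omega$ gives $h=0$. This proves the claim.

By \eqref{eq:intertwine}, $T$ sends the solution of \eqref{eq:system} on $\Omega$ to a
bounded solution on $\Omega'$ with right-hand side $Tf$. Hence
$TG_\lambda f=G'_\lambda Tf$ for all $\lambda>0$. Uniqueness of Laplace transforms and
continuity in $t$ give the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
We use a standard consequence of scaling and Blumenthal's law. Almost surely, for
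every $\delta>0$, the set $Z([0,\delta])$ contains a closed curve with nonzero winding
number around $Z_0$. This curve also winds around all points near $Z_0$. It cannot lie
in a simply connected domain which omits one of them.

Let $d_n=\dist(\cdot,U_n^c)$. If $d_n(0)\to0$ along a subsequence, the preceding remark
gives $\tau_{U_n}\to0$. If $d_n(0)\to\infty$, then $\tau_{U_n}\to\infty$. Both are
excluded. The $d_n$ are $1$-Lipschitz, so a subsequence converges locally uniformly to
a function $d$ which is positive at $0$ and has a zero. Let $V$ be the component of
$\{d>0\}$ containing $0$.

Every compact subset of $V$ lies in $U_n$ for large $n$, and every point of
$\partial V$ is a limit of points of $U_n^c$. A closed curve in $V$ therefore has
winding number zero around each point of $\partial V$. Every point of $V^c$ is joined
to $\partial V$ by a segment in $V^c$, so the winding number vanishes on all of $V^c$.
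Thus $V$ is simply connected, and $\tau_V<\infty$ almost surely.

The property of compact subsets gives $\liminf\tau_{U_n}\ge\tau_V$. Moreover,
$d_n(Z_{\tau_V})\to0$. By the strong Markov property, the remark on closed curves
applies after time $\tau_V$. It gives $\limsup\tau_{U_n}\le\tau_V+\delta$ for every
$\delta>0$.
\end{proof}

\section{Conclusion and further directions}

The two components of the Brownian exit pair play unequal roles. The law of the
position determines a simply connected domain, while the law of the time does not,
even among bounded polygons. If couplings are required to be adapted, the time alone
determines a domain of $\mathcal S_p$ up to $O(2)$, and it recovers $p$-Brownian
convergence. The following questions remain open here.

\subsubsection*{Convex and smooth domains}

We have found convex isochronous pairs in the plane with one member unbounded, and
bounded convex pairs in dimension at least three. Are two bounded convex isochronous
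planar domains congruent? The same question can be asked for two smooth domains, since
each of our pairs has a member with corners.

\subsubsection*{Area and larger families}

By Theorem \ref{thm:unbounded}, the exit time does not detect whether the area is
finite. We do not know whether two bounded isochronous planar domains must have the
same area. Nor do we know whether infinitely many pairwise noncongruent planar domains
can be isochronous.

\subsubsection*{A space-time Skorokhod signature}

The planar Skorokhod embedding problem, which motivated \cite{boudabra,bbh}, prescribes
the law of $\Re(Z_{\tau_U})$. It would be interesting to know whether the joint law of
$(\Re(Z_{\tau_U}),\tau_U)$ determines $U\in\mathcal S_p$ up to complex conjugation.

\end{document}
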